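# Linear Mode Connectivity at Initialization Needs Only Polynomial Width in the Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Entezari et al. proved that two random one-hidden-layer ReLU networks of width $h$ on $\mathbb R^d$ can be permuted so that interpolating weights and interpolating outputs differ by $\tilde O(h^{-1/(2d+4)})$. This bound and its later improvement need width exponential in $d$. We determine the optimal mean-square error, up to absolute constants, for all $d\le h\le e^{d^2}$. In high dimension, width $d^{\Theta(\varepsilon^{-4/3})}$ is necessary and sufficient for error $\varepsilon$. Controlling all inputs at once takes width $\exp(\tilde\Theta(d^{2/3}\varepsilon^{-4/3}))$. Polynomial width also suffices in mean square for Gaussian networks of any fixed depth.

## 1 Introduction

Two networks are linearly mode connected if the loss does not rise along the segment between their weights (Frankle et al., 2020). Entezari et al. (2022) conjectured that wide networks found by SGD have this property once their hidden units are suitably permuted. Their Theorem 3.1 supports the conjecture at random initialization. It pairs units with nearby weights and obtains error $\tilde O(h^{-1/(2d+4)})$.

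The closest later work is by Ferbach et al. (2024). For Gaussian weights, they use optimal transport to reduce the width needed for error $\varepsilon$ from about $\varepsilon^{-(2d+4)}$ to about $\varepsilon^{-d}$. For deep networks their width is a tower of exponentials. They also prove that the rate $h^{-1/d}$ is optimal for matching preactivations. Pairing similar units therefore cannot work when $h=e^{o(d)}$.

In this paper we show that paired units need not be similar. We pair most units with little or no regard to their weights, and permute the remaining few so that their error cancels the error of the others.

**Contributions.**

- In the setting of Entezari et al., we construct a data-independent permutation with error $O((\log d/\log h)^{3/4})$ for $h\le e^d$, and $O(d^{-3/4}h^{-3/(2d+14)})$ for larger $h$ (Theorem 3.1).
- We prove a lower bound that matches Theorem 3.1 up to an absolute constant for all $d\le h\le e^{d^2}$ (Theorem 3.2).
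- We show that connectivity on the whole input sphere sets in at width $\exp(\tilde\Theta(d^{2/3}))$ (Corollary 3.3).
- For Gaussian networks of fixed depth, we replace the tower of exponentials by a polynomial in $d$ (Theorem 3.4).

**Further related work.** Stoica et al. (2024) refine the bound of Entezari et al. by also merging redundant units within a network. Zhan et al. (2025) obtain a dimension-free rate in a teacher–student model whose units lie on finitely many rays. Ito et al. (2026) and Bürgin et al. (2026) study connectivity without permutations, using temperature calibration and symmetry breaking respectively. Ainsworth et al. (2023) and Benzing et al. (2022) experiment with choosing a permutation for its effect on the loss.

The correspondence between width $d^k$ and polynomials of degree $k$ is known for random features (Ghorbani et al., 2021; Hsu et al., 2021), and it guides our argument. Our grid of cells, needed only at exponential widths, comes from Entezari et al. We also use de la Vallée Poussin means, the Hoeffding decomposition and Riesz products, which are classical. The kernel computations follow Cho and Saul (2009) and Daniely et al. (2016). Bietti and Bach (2021) showed that depth preserves the spectral decay of ReLU kernels.

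## 2 Loss Barriers

### 2.1 Definitions

Let $d\ge2$ and $\sigma(s)=\max(s,0)$. For a unit vector $x\in\mathbb R^d$, let
$$f_\theta(x)=h^{-1/2}\sum_{i=1}^h a_i\sigma(y_i\cdot x),$$
where the units $z_i=(a_i,y_i)$ are independent and uniform on $[-1,1]\times[-1,1]^d$. This is the model of Entezari et al., with $v_i=a_i/\sqrt h$, $u_i=y_i/\sqrt d$ and input $\sqrt d\,x$.

Let $\theta'$ be an independent copy of $\theta$, and let $\pi\theta'$ have units $z'_{\pi(i)}$. For $\alpha\in[0,1]$ and $\beta=1-\alpha$, the *interpolation error* is
$$D_\pi(x,\alpha)=f_{\alpha\theta+\beta\pi\theta'}(x)-\alpha f_\theta(x)-\beta f_{\theta'}(x).$$
A *rule* chooses $\pi$ from $\theta$, $\theta'$ and independent randomness. It sees neither $x$ nor $\alpha$. The matching of Entezari et al. is a rule in this sense.

The letters $c,C$ denote positive absolute constants unless stated otherwise, and $\|\cdot\|_q$ is the $L^q$ norm.

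### 2.2 From interpolation error to barriers

Let $\mathcal L$ be the expected loss under any data distribution with unit-norm inputs. If the loss is convex and 1-Lipschitz in the prediction, then
$$\sup_\alpha\big[\mathcal L(\alpha\theta+\beta\pi\theta')-\alpha\mathcal L(\theta)-\beta\mathcal L(\theta')\big]\le\mathbb E_x\sup_\alpha|D_\pi(x,\alpha)|.\tag{1}$$

## 3 Role of Width and Dimension in Loss Barriers

Informally, our result is the following.

> *At width $d^k$, permutations can cancel the interpolation error up to polynomial degree of order $k$, and no further.*

The part of the ReLU above degree $k$ has norm of order $k^{-3/4}$. This leads to the rate
$$\mathcal E=\mathcal E(h,d)=\begin{cases}\left(\dfrac{\log(ed/\log h)}{\log h}\right)^{3/4},& d\le h\le e^d,\\[2mm] d^{-3/4}\,h^{-3/(2d+14)},& h>e^d.\end{cases}$$

### 3.1 An upper bound

**Theorem 3.1.** *For every $h\ge d$ there is a rule, using $\mathrm{poly}(h)$ arithmetic operations, with the following properties.*

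*(i) For all $x$, $\alpha$ and $2\le q\le d$, we have $\|D_\pi(x,\alpha)\|_q\le C\sqrt q\,\mathcal E$. In particular, for $e^{-d}\le\delta\le1/2$, with probability at least $1-\delta$,*
$$|D_\pi(x,\alpha)|\le C\,\mathcal E\sqrt{\log(1/\delta)}.$$

*(ii) For every subspace $S\subseteq\mathbb R^d$ of dimension $p\ge1$,*
$$\mathbb E\sup_{x\in S,\ |x|=1}\ \sup_\alpha|D_\pi(x,\alpha)|\le C\,\mathcal E\sqrt{p\log(2+1/\mathcal E)}.$$

The proof is in Appendix A. By (1) and the case $p=1$, the expected barrier is at most $C\mathcal E\sqrt{\log(2+1/\mathcal E)}$ for every data distribution. For fixed $d$, the exponent $3/(2d+14)$ always exceeds $1/(2d+4)$, and it exceeds $1/d$ when $d\ge15$.

### 3.2 Lower bounds

**Theorem 3.2.** *Each of the following holds with probability at least $0.9$, for all permutations $\pi$ simultaneously.*

*(i) If $d\le h\le e^{d^2}$ and $x$ is uniform on the sphere, then $\mathbb E_xD_\pi(x,\tfrac12)^2\ge c\,\mathcal E^2$.*

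*(ii) If $d^2\le h\le e^{cd}$, then $\sup_{|x|=1}|D_\pi(x,\tfrac12)|\ge c\sqrt d\,(\log h)^{-3/4}$.*

The proof is in Appendix B.

**Corollary 3.3.** *Let $d\ge C$ and $d^{-1/5}\le\varepsilon\le c$. Among widths $h\ge d$, let $h_2$ be the least at which some rule has $\sup_{x,\alpha}\mathbb ED_\pi^2\le\varepsilon^2$. Let $h_\infty$ be the least at which some rule has $\mathbb E\sup_{x,\alpha}|D_\pi|\le\varepsilon$. Then*
$$h_2=d^{\Theta(\varepsilon^{-4/3})},\qquad c\,d^{2/3}\varepsilon^{-4/3}\le\log h_\infty\le C\,d^{2/3}\varepsilon^{-4/3}(\log d)^{5/3}.$$

*Proof.* All the widths in question satisfy $\log h\le d^{0.95}$, where $\mathcal E\asymp(\log d/\log h)^{3/4}$. Apply the two theorems and solve for $h$. For $h_\infty$, widths below $d^2$ are excluded by Theorem 3.2(i), since $\varepsilon\le c$. ∎

### 3.3 Deep networks

Consider $L\ge2$ hidden layers of width $h$:
$$\Phi^0=x,\qquad\Phi^l=\sqrt{2/h}\;\sigma(W^l\Phi^{l-1}),\qquad f_\theta(x)=a\cdot\Phi^L.$$
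All weights are independent standard Gaussians, and $D_\pi$ is defined as before.

**Theorem 3.4.** *For $L\ge2$ and $0<\varepsilon<1$ there is a constant $C_{L,\varepsilon}$, independent of $d$, with the following property. If*
$$h\ge C_{L,\varepsilon}\,d^{\,CL^{2/3}\varepsilon^{-4/3}},$$
*then some rule satisfies $\mathbb ED_\pi(x,\alpha)^2\le\varepsilon^2$ for all unit $x$ and all $\alpha$. The rule permutes only $O(h^{3/4})$ units, all in the last hidden layer.*

The proof is in Appendix C.

## 4 Finding the Permutation

Write $t=(x,\alpha)$, $s=x\cdot y$ and $s'=x\cdot y'$. With one hidden layer, $D_\pi(t)=h^{-1/2}\sum_i\phi_t(z_i,z'_{\pi(i)})$, where
$$\phi_t(z,z')=a\,G_{x,\alpha}(y,y')+a'\,G_{x,\beta}(y',y),\qquad G_{x,\alpha}(y,y')=\alpha\big[\sigma(\alpha s+\beta s')-\sigma(s)\big].$$

### 4.1 Biased swaps

A *block* consists of four i.i.d. units $z_1,z_2,z_1',z_2'$. For a function $\phi$ of a pair, the two ways of matching the block give
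$$\phi^+=\phi(z_1,z_1')+\phi(z_2,z_2'),\qquad\phi^-=\phi(z_1,z_2')+\phi(z_2,z_1').$$
Call $H(z,z')$ *doubly centered* if $\mathbb E[H\mid z]=\mathbb E[H\mid z']=0$. A *swap with bias $H$* picks a sign $\varsigma$ whose mean, given the block, is $H^+-H^-$ clipped to $[-1,1]$.

**Lemma 4.1.** *If $H$ is doubly centered and $\mathbb E\phi=0$, then*
$$\big|\mathbb E\phi^\varsigma-2\,\mathbb E[H\phi]\big|\le\mathbb E\big[(H^+-H^-)^2|\phi^+-\phi^-|\big].$$
*If $|H|\le1/4$, the left side is zero.*

*Proof.* We have $\mathbb E\phi^\varsigma=\frac12\mathbb E[\varsigma(\phi^+-\phi^-)]$. By double centering, $\mathbb E[H(z_i,z_j')\phi(z_k,z_l')]=0$ unless $(i,j)=(k,l)$. Hence $\frac12\mathbb E[(H^+-H^-)(\phi^+-\phi^-)]=2\mathbb E[H\phi]$. Clipping changes a number $u$ by at most $u^2$, and has no effect when $|H|\le1/4$. ∎

The total error $\sum_i\phi_t$ has size $\sqrt h$, while $r$ biased blocks can shift it by an amount proportional to $r$. This is why a small fraction of the units is enough.

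### 4.2 The algorithm

The parameters $m$ and $r$ are fixed in Appendix A. When $h\le e^d$ we have $m=1$.

> **Algorithm 1.**
>
> 1. Cut $[-1,1]^d$ into $m^d$ equal cubic cells and put $n=h/m^d$. If, in either network, the number of units in some cell differs from $n$ by more than $r$, return the identity.
> 2. In each cell, pair the first $\lfloor n\rfloor-3r$ units of the two networks in index order. Call these pairs the *bulk*.
> 3. In each cell, group the next $2r$ units of each network into $r$ blocks. Match each block by an independent swap with the bias (8), which is computed from the bulk.
> 4. Pair the leftover units in index order.

## 5 Discussions and Conclusion

Exponential width is needed to make the units of two random networks close, but polynomial width is enough to make their interpolation nearly linear. The exponent $4/3$ comes from the kink of the ReLU.

Like the theorem they improve, our results concern initialization, so they do not settle the conjecture for trained networks. The lower bounds apply to the interpolation error, and the barrier of a particular loss can be smaller. A factor $(\log d)^{5/3}$ remains in $\log h_\infty$. We do not claim optimality for $h>e^{d^2}$. For deep networks we prove no lower bound, and $C_{L,\varepsilon}$ is not explicit.

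# Appendix

We use two standard facts.

- **Density bound** (Rudelson and Vershynin, 2015). If independent real variables have densities at most $K$, then any linear combination with a unit coefficient vector has density at most $\sqrt2K$.
- **Bernstein's inequality.** A sum of independent centered variables, bounded by $b$ and with total variance $v$, has $L^q$ norm at most $C(\sqrt{qv}+qb)$ for $q\ge2$.

## A Proof of Theorem 3.1

For integers $k\ge2$ and $m\ge1$, put
$$\eta=\frac1{m\sqrt k},\qquad\varepsilon=\eta^{3/2},\qquad M=M_k=9^k\binom{d+2k}{2k}.$$
We first prove the theorem with $\varepsilon$ in place of $\mathcal E$, assuming
$$h\ge m^{d+7}M^{21}.\tag{2}$$
The parameters are chosen in Section A.5.

### A.1 Polynomial approximation

Let $\mu$ be the uniform law on $[-1,1]^d$. Let $\mu_2$ be the law of two independent uniform points $y,y'$ of one uniformly chosen cell. In Sections A.1 and A.2, $\|\cdot\|$ is the norm of $L^2(\mu)$ or $L^2(\mu_2)$.

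On a cell $Q$, write $y=y_Q+\zeta/m$ with $\zeta\in[-1,1]^d$. Let $e_\nu(\zeta)$ be the orthonormal product Legendre polynomials. They satisfy $e_\nu^2\le\prod_l(2\nu_l+1)\le3^{|\nu|}$. We define two operators, acting cell by cell, through the kernels
$$P(y,y')=\sum_{|\nu|\le k}e_\nu(y)e_\nu(y'),\qquad V(y,y')=\sum_\nu\chi_{|\nu|}e_\nu(y)e_\nu(y'),$$
where $\chi_j=\min\{1,(2k+1-j)_+/k\}$. Both kernels are bounded by $M$. The operator $P$ is an orthogonal projection, and $V$ fixes polynomials of degree at most $k+1$.

**Lemma A.1.** *Let $g_{j,b}=(s-b)^j\mathbf 1_{s>b}$ for $j=0,1,2$ and $b\in\mathbb R$. Then*
$$\|(I-P)g_{j,b}\|\le C\eta^{j+1/2},\qquad\|(I-P\otimes P)G_t\|\le C\varepsilon.$$

*Proof.* In one variable, the $i$th derivatives of the orthonormal Legendre polynomials are orthogonal for the weight $(1-\zeta^2)^i$. In degree $j\ge i$ the squared norm is $(j+i)!/(j-i)!$, which is at least the falling factorial $(j)_i$. Vandermonde's identity then gives
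$$\sum_{|\gamma|=3}\frac{3!}{\gamma!}\,\mathbb E|\partial_\zeta^\gamma F|^2\ge\sum_\nu(|\nu|)_3\,\langle F,e_\nu\rangle^2$$
for polynomials $F$, and hence for smooth $F$. Take $F=g(x\cdot y)$ with $|x|\le1$. Since $(k+1)_3\ge k^3/2$, averaging over cells gives
$$\|(I-P)g(s)\|^2\le2\eta^6\|g'''(s)\|^2.\tag{3}$$

Fix a smooth function $\vartheta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Let $g(s)=(s-b)^j\vartheta((s-b)/\eta)$. Both $|g-g_{j,b}|$ and $\eta^3|g'''|$ are at most $C\eta^j\mathbf 1_{|s-b|\le\eta}$. The density bound gives $\mu(|s-b|\le\eta)\le C\eta$, which proves the first claim.

The first claim handles the term $\sigma(s)$ in $G_t$. For $\sigma(\alpha s+\beta s')$, repeat the argument on the cubes $Q\times Q$ with direction $(\alpha x,\beta x)$. The density bound applies because, under $\mu_2$, the coordinates $\alpha y_l+\beta y_l'$ are independent with densities at most $1$. ∎

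**Lemma A.2.** *The commutator $[s,V]=sV-Vs$ has norm at most $4\eta$ and vanishes on the range of $P$.*

*Proof.* The second claim holds because $V$ fixes degrees up to $k+1$. For the first, the Legendre recurrence writes multiplication by $\zeta_l$ as $J_l+J_l^*$. Here $J_l$ lowers $\nu_l$ by one with a coefficient at most $1$, and kills $e_\nu$ if $\nu_l=0$.

Put $J=\sum_lx_lJ_l$. An index with $|\nu|=j$ has at most $j$ nonzero entries. So on the span of these $e_\nu$,
$$\|JF\|^2\le\sum_l\|J_lF\|^2\le j\|F\|^2.$$
On that span, $[J,V]=(\chi_j-\chi_{j-1})J$, and different $j$ have orthogonal images. Thus $\|[J,V]\|\le\sqrt{2k+1}/k\le2/\sqrt k$. Taking adjoints gives the same bound for $J^*$. Finally, $s=x\cdot y_Q+(J+J^*)/m$. ∎

### A.2 The residual error

For a function $F(y,y')$, let $TF(y)=(VF(y,\cdot))(y)$. This is a smoothed restriction to the diagonal $y=y'$, where $G_t$ vanishes. Define
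$$AF=(P\otimes P)F-PTF,\qquad RF=F-AF=(I-P\otimes P)F+PTF.$$
The swaps will cancel $AG_t$. The next lemma bounds what is left. For $\tilde t=(\tilde x,\tilde\alpha)$, write $\Delta=|x-\tilde x|+|\alpha-\tilde\alpha|$.

**Lemma A.3.** *We have $\|RG_t\|\le C\varepsilon$ and $\|R(G_t-G_{\tilde t})\|\le C\sqrt\Delta$.*

*Proof.* By Lemma A.1 and the bound $\|G_t-G_{\tilde t}\|\le C\Delta$, it suffices to prove both estimates with $T$ in place of $R$.

*First estimate.* If $\beta=0$ then $G_t=0$, so assume $\beta>0$. Put $u_{j,b}=(I-V)g_{j,b}$ and $b(y)=-\alpha s(y)/\beta$. Since $G_t(y,y)=0$ and $V1=1$,
$$TG_t(y)=-\alpha\beta\,u_{1,b(y)}(y).$$
We have $\|u_{j,b}\|\le\|(I-P)g_{j,b}\|$ and
$$(s-b)u_{j,b}=u_{j+1,b}-[s,V]g_{j,b}.$$
With the weight $w_b=1+|s-b|/\eta$, Lemmas A.1 and A.2 therefore give
$$\|w_bu_{j,b}\|\le C\eta^{j+1/2}\qquad(j=0,1).\tag{4}$$

For fixed $y$, the map $b\mapsto u_{1,b}(y)$ is Lipschitz with derivative $-u_{0,b}(y)$. If $b$ lies between $0$ and $b(y)$, then $b$ and $s(y)$ have opposite signs, so $w_b(y)\ge1+|b|/\eta$. Hence
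$$u_{1,b(y)}(y)^2\le u_{1,0}(y)^2+2\int_{\mathbb R}\frac{|w_bu_{1,b}|(y)\,|w_bu_{0,b}|(y)}{(1+|b|/\eta)^2}\,db.$$
Integrating in $y$ and using Cauchy–Schwarz and (4) gives $\|TG_t\|^2\le C\eta^3$.

*Second estimate.* Use $\sigma(s)=\frac s2+\frac1\pi\int_0^\infty(1-\cos\omega s)\,\omega^{-2}d\omega$. Since $V$ fixes affine functions,
$$TG_t=-\frac1\pi\,\mathrm{Re}\int_0^\infty N^t_\omega\,\frac{d\omega}{\omega^2},\qquad N_\omega^t=\alpha\,e^{i\omega\alpha s}(V-I)e^{i\omega\beta s}.$$
Subtracting $1+i\omega\beta s$ from the last exponential shows that $\|N^t_\omega\|\le C\min(\omega^2,1)$.

By Lemma A.2, $\|(v\cdot y)(V-I)g\|\le C|v|$ whenever $|g|\le1$. Changing the three factors of $N^t_\omega$ one at a time then gives $\|N_\omega^t-N_\omega^{\tilde t}\|\le C\omega\Delta$. Therefore
$$\|T(G_t-G_{\tilde t})\|\le C\int_0^\infty\min(\omega^2,\omega\Delta,1)\,\frac{d\omega}{\omega^2}\le C\sqrt\Delta.\qquad∎$$

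### A.3 Cancellation

Put $r=\lceil\varepsilon^2n/8\rceil$. By (2), $n\ge m^7M^{21}$. Since $M\ge k^3$, this gives $\varepsilon^4n\ge M^{17}n^{1/7}$. Also $\log h\le(d+1)\log n\le Mn^{1/7}$. Thus
$$\varepsilon^4n\ge M^{16}\log h.\tag{5}$$
In particular $r\le\varepsilon^2n/4$, and Algorithm 1 is well defined.

Fix a cell $Q$, and let $\mathbb E_Q$ average over two independent units whose hidden weights are uniform in $Q$. Then
$$AF(w,w')=\mathbb E_Q[K_{w,w'}F],\qquad K_{w,w'}(y,y')=P(w,y)\big[P(w',y')-V(y,y')\big].\tag{6}$$
This kernel has mean zero in $y'$, because both $P$ and $V$ fix constants. Label the bulk pairs of $Q$ as $(z_i,z_i')$ and define
$$\Lambda=\sum_ia_iK_{y_i,y_i'},\qquad\Lambda'=\sum_ia_i'K_{y_i',y_i},\tag{7}$$
$$H(z,z')=-\frac3{2r}\big[a\,\Lambda(y,y')+a'\,\Lambda'(y',y)\big].\tag{8}$$
The function $H$ is doubly centered and does not depend on $t$. It can be evaluated in $\mathrm{poly}(h)$ operations.

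Suppose $|H|\le1/4$. By Lemma 4.1, (6) and $\mathbb Ea^2=1/3$, the $r$ blocks of $Q$ have total conditional mean
$$2r\,\mathbb E_Q[H\phi_t]=-\sum_i\big[a_i\,AG_{x,\alpha}(y_i,y_i')+a_i'\,AG_{x,\beta}(y_i',y_i)\big]\tag{9}$$
for every $t$.

Let $Z$ be the largest absolute value among the sums $\sum_ia_ie_\nu(y_i)e_{\nu'}(y_i')$ with $|\nu|,|\nu'|\le k$, and the same sums with $a_i'$. Expanding (7) gives $|\Lambda|,|\Lambda'|\le2M^2Z$. So $|H|\le1/4$ whenever $Z\le r/(24M^2)$. There are at most $2M^2$ such sums, each with at most $n$ independent centered terms bounded by $M$.

Let $\mathcal B$ be the event that Step 1 returns the identity or that $\sup|H|>1/4$ in some cell. The Chernoff and Hoeffding bounds, together with (5), give
$$\mathbb P(\mathcal B)\le m^d\Big[4e^{-r^2/(3n)}+4M^2e^{-r^2/(1152M^6n)}\Big]\le h^{-10d}.\tag{10}$$

### A.4 Concentration

Condition on the cell of every unit. The units are then independent and uniform in their cells. If Step 1 returns the identity, set $X_t=0$. Otherwise define
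$$\sqrt h\,X_t=\sum_{\rm bulk}\big[a_iRG_{x,\alpha}(y_i,y_i')+a_i'RG_{x,\beta}(y_i',y_i)\big]+\sum_{\rm blocks}\big(\phi_t^\varsigma-\mathbb E[\phi_t^\varsigma\mid{\rm bulk}]\big)+\sum_{\rm leftover}\phi_t.$$
By (9), $D_\pi=X$ outside $\mathcal B$. We always have $|D_\pi|\le Ch$. By (5) and (10), the event $\mathcal B$ therefore contributes at most $C\varepsilon$ to each bound in the theorem.

Each of the three sums has independent centered terms, in the second case conditionally on the bulk. All terms are bounded by $CM^3$, and their increments from $t$ to $\tilde t$ are bounded by $CM^3\Delta$.

By Lemma A.3, the first sum has variance at most $C\varepsilon^2h$, and its increment has variance at most $C\Delta h$. The other two sums involve at most $Cr$ units from each cell, and
$$|\phi_t|\le C(|s|+|s'|),\qquad|\phi_t-\phi_{\tilde t}|\le C\big(|(x-\tilde x)\cdot y|+|(x-\tilde x)\cdot y'|+\Delta(|s|+|s'|)\big).$$
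Summing second moments over cells bounds their variances by $Crm^d\le C\varepsilon^2h$, and those of their increments by $C\Delta^2h$.

By (5), $M^3/\sqrt h\le\varepsilon^2/d$. Bernstein's inequality now gives, for all $q\ge2$,
$$\|X_t\|_q\le C\big(\varepsilon\sqrt q+\varepsilon^2q/d\big),\qquad\|X_t-X_{\tilde t}\|_q\le C\sqrt\Delta\,\big(\sqrt q+q/d\big).\tag{11}$$
This proves the moment bound in (i). The tail bound follows from Markov's inequality.

For (ii), take $2^{-j}$-nets of the index set with at most $e^{Cpj}$ points. The expected maximum of $e^q$ variables is at most $e$ times their largest $L^q$ norm. The process $X$ is continuous, so we may chain from $j_0=\lceil8\log_2(2/\varepsilon)\rceil$, using (11) with $q=Cpj$. This gives
$$\mathbb E\sup|X_t|\le C\big(\varepsilon\sqrt{pj_0}+\varepsilon^2j_0\big)+C\sqrt p\sum_{j\ge j_0}j\,2^{-j/2}\le C\varepsilon\sqrt{p\log(2+1/\varepsilon)}.$$

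### A.5 Choice of parameters

If $h<M_2^{21}$, then $h\le d^C$ and $\mathcal E\ge c$. In this case use the identity permutation. The terms $\phi_t$ and $(\phi_t-\phi_{\tilde t})/\Delta$ are centered and $C$-subgaussian. So (11) holds for $X=D_\pi$ with $\varepsilon=1$, and the theorem follows.

Otherwise, let $k$ be the largest integer in $[2,d]$ with $M_k^{21}\le h$. It remains to choose $m$ so that (2) holds and $\varepsilon\le C\mathcal E$.

*Case $k<d$.* Take $m=1$. Maximality gives $\log h\le Ck\log(ed/k)$. If $h\le e^d$, then $u=(\log h)/k$ satisfies $u\le C\log(ed/\log h)+C\log u$. Hence $u\le C\log(ed/\log h)$, which says that $k^{-3/4}\le C\mathcal E$. If $h>e^d$, the same inequality forces $k\ge cd$ and $h\le e^{Cd}$, and again $k^{-3/4}\le C\mathcal E$.

*Case $k=d$.* Here $h>e^d$. Take the largest $m$ satisfying (2). Since $M_d\le72^d$, we get $m\ge ch^{1/(d+7)}$. Therefore $\varepsilon=m^{-3/2}d^{-3/4}\le C\mathcal E$. ∎

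## B Proof of Theorem 3.2

We extend $D_\pi(\cdot,\frac12)$ homogeneously to $\mathbb R^d$. Its mean square on the unit sphere equals its mean square at $x=g/\sqrt d$, where $g$ is a standard Gaussian vector.

### B.1 A geometric event

Suppose $d\le h\le e^{c_1d}$, where $c_1$ is small. This forces $d$ to be large. Put $\rho=\sqrt{40\log h/d}$. With probability at least $0.95$, the following event $\mathcal G$ holds.

- All $|y_i|^2$ and $|y_j'|^2$ are at least $d/4$.
- At least $h/4$ indices have $|a_i|\ge1/2$.
- For all $l$, all $i\ne l$ and all $j$, the cosine between $y_l$ and each of $y_i$, $y_j'$ and $y_i+y_j'$ is at most $\rho$ in absolute value.

All three follow from Hoeffding's inequality. For the last, a unit vector $w$ independent of $y_l$ satisfies $\mathbb P(|y_l\cdot w|>\sqrt{10\log h})\le2h^{-5}$, and there are at most $3h^3$ cases.

On $\mathcal G$ we also have, for all $i$ and $j$,
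$$\sin^2\angle(y_i,y_i+y_j')\ge\frac{(1-\rho^2)\,d/4}{4d}\ge\frac1{32}.\tag{12}$$

### B.2 The mean-square bound

For any $\pi$, write
$$D_\pi(g/\sqrt d,\tfrac12)=h^{-1/2}\sum_{j=1}^{3h}b_j\sigma(w_j\cdot g),\qquad|w_j|=1,\quad|b_j|\le1.$$
The sum runs over the $2h$ endpoint units and the $h$ midpoint units.

**Lemma B.1.** *Let $k\ge1$ and $0<c_0\le1$. Suppose that $|I|\ge h/4$, that $|b_l|\ge c_0$ for $l\in I$, and that*
$$\sum_{l\in I\setminus\{j\}}|w_l\cdot w_j|^k\le c_0/24\qquad\text{for all }j\le3h.\tag{13}$$
*Then the root mean square of $D_\pi(\cdot,\frac12)$ is at least $c\,c_0k^{-3/4}$.*

*Proof.* For even $j\ge2$, the squared Hermite coefficient of $\sigma$ is $((j-3)!!)^2/(2\pi\,j!)\asymp j^{-5/2}$. Let $\sigma_k$ be the part of $\sigma$ of degree at least $k$. Then $\tau=\|\sigma_k\|_2^2\ge ck^{-3/2}$. The inner product of $\sigma_k(w\cdot g)$ with either $\sigma(w'\cdot g)$ or $\sigma_k(w'\cdot g)$ is at most $\tau|w\cdot w'|^k$ in absolute value.

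Let $\Psi=\sum_{l\in I}\mathrm{sign}(b_l)\,\sigma_k(w_l\cdot g)$. By (13), $\|\Psi\|_2^2\le2\tau|I|$ and
$$\sqrt h\,\langle D_\pi,\Psi\rangle\ge\tau c_0(|I|-h/8)\ge\tau c_0|I|/2.$$
Cauchy–Schwarz completes the proof. ∎

*Case $h\le e^{c_1d}$.* On $\mathcal G$, let $I$ consist of the units of the first network with $|a_l|\ge1/2$, and take $c_0=1/8$. Each midpoint unit has at most one parent in $I$. By (12), the sum in (13) is at most $h\rho^k+(31/32)^{k/2}$. So (13) holds for every $\pi$ with $k=\lceil C\log h/\log(ed/\log h)\rceil$. Lemma B.1 gives the bound $c\mathcal E$.

*Case $h>e^{c_1d}$.* Use the distance $\delta(w,w')=\min_\pm|w\pm w'|$ between directions. It satisfies $|w\cdot w'|\le e^{-\delta(w,w')^2/2}$.

If $y$ is in the cube and $\delta(y/|y|,w)\le\kappa$, then $y$ lies in a cylinder of length $2\sqrt d$ and radius $\kappa\sqrt d$. This has probability at most $(C\kappa)^{d-1}$. Take $\kappa=c\,h^{-1/(d-1)}$.

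Call an endpoint unit *good* if $|b_l|\ge c_0$ and its direction is farther than $\kappa$ from all other endpoint directions. For small absolute $c$ and $c_0$, each endpoint unit is good with probability at least $0.99$. By Markov's inequality, at least $3h/2$ units are good with probability at least $0.96$.

Now fix any $\pi$. Each midpoint direction is within $\kappa/2$ of at most one good unit. Discard those good units and let $I$ be the rest, so that $|I|\ge h/2$. For every $j$, all directions in $I\setminus\{j\}$ are farther than $\kappa/2$ from $w_j$. By volume comparison, at most $(i+2)^d$ of them are within $(i+1)\kappa/2$. The sum in (13) is therefore at most
$$\sum_{i\ge1}(i+2)^de^{-ki^2\kappa^2/8},$$
which is at most $c_0/24$ for $k=\lceil Cd/\kappa^2\rceil$.

Lemma B.1 gives the bound $c\,d^{-3/4}h^{-3/(2d-2)}$. For $h\le e^d$, both this and $\mathcal E$ are of order $d^{-3/4}$. For $e^d<h\le e^{d^2}$, it is at least $c\mathcal E$, because
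$$\frac3{2d-2}-\frac3{2d+14}=\frac{12}{(d-1)(d+7)}\le\frac{12}{d^2}.$$
This proves (i).

### B.3 The uniform bound

We integrate $D_\pi$ against a signed measure of bounded mass that does not depend on $\pi$. Let $\gamma$ be the restriction of $N(0,I/d)$ to the shell $\frac12\le|x|\le2$. The omitted mass is at most $2e^{-cd}$. Put
$$\Omega=\sqrt{C_1\log h},\qquad\lambda^2=\frac{c_2d\,\Omega}h,\qquad\psi(s)=\frac1\Omega\int_\Omega^{2\Omega}\cos(\omega s)\,d\omega.$$
We choose $c_2$ small, then $C_1$ large, and finally the constant in $h\le e^{cd}$ small. In particular $\Omega\le\sqrt d/8$ and $\lambda\le1$.

Write $\psi_i(x)=\psi(y_i\cdot x)$. For $S\subseteq[h]$, define the centered Riesz product
$$\Gamma_S(x)=\prod_{i\in S}\big(1+\lambda a_i\psi_i(x)\big)-1\ \ge-1.$$

*Step 1: $\Gamma_S$ is nearly orthogonal to functions independent of it.* Let $K(x,x')=\mathbb E\,\psi(y\cdot x)\psi(y\cdot x')$. Then
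$$|\mathbb E\,\Gamma_S(x)\Gamma_S(x')|=\big|(1+\lambda^2K/3)^{|S|}-1\big|\le e^{h\lambda^2|K|}-1.$$
Since $|\psi(s)|\le\min\{1,2/(\Omega|s|)\}$, the density bound and Cauchy–Schwarz give $|K|\le C/\Omega$ on the shell.

Moreover, $K$ is an average of the products $\prod_l\mathrm{sinc}(\omega x_l\pm\omega'x_l')$ over both signs and $\omega,\omega'\in[\Omega,2\Omega]$. Outside a set of pairs $(x,x')$ of measure $2e^{-cd}$, each sign has at least $cd$ coordinates with $\sqrt d\,(x_l,\pm x_l')\in[1,2]^2$. At those coordinates the argument of sinc lies in $[2\Omega/\sqrt d,1]$, where $\mathrm{sinc}\,u\le e^{-u^2/6}$. So $|K|\le e^{-c\Omega^2}\le h^{-20}$ outside the exceptional set. Hence
$$\iint|\mathbb E\,\Gamma_S(x)\Gamma_S(x')|\,d\gamma\,d\gamma\le2h^{-19}+2e^{-cd+Cc_2d}\le h^{-18}.$$
If $F$ is independent of $(z_i)_{i\in S}$ and $|F|\le h$ on the shell, Chebyshev's inequality gives
$$\mathbb P\Big(\Big|\int F\,\Gamma_S\,d\gamma\Big|>h^{-6}\Big)\le h^{-4}.\tag{14}$$

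Put $\Gamma=\Gamma_{[h]}$ and
$$\phi_{ij}(x)=\tfrac{a_i+a_j'}4\,\sigma((y_i+y_j')\cdot x)-\tfrac{a_i}2\,\sigma(y_i\cdot x)-\tfrac{a_j'}2\,\sigma(y_j'\cdot x).$$
Note that $\Gamma=\lambda a_i\psi_i+(1+\lambda a_i\psi_i)\Gamma_{[h]\setminus\{i\}}$. Apply (14) to $F=1$ and to each $F=(1+\lambda a_i\psi_i)\phi_{ij}$. With probability at least $1-2h^{-2}$,
$$\int|\Gamma|\,d\gamma\le\int(\Gamma+2)\,d\gamma\le3,\qquad\int\phi_{ij}\Gamma\,d\gamma\ge\lambda a_i\int\phi_{ij}\psi_i\,d\gamma-h^{-6}\quad\text{for all }i,j.\tag{15}$$

*Step 2: the main term.* Work on $\mathcal G$. Replacing $\gamma$ by the full Gaussian law changes $\int\phi_{ij}\psi_i\,d\gamma$ by at most $Ce^{-cd}\le C/h$.

Let $w$ be $y_j'$ or $y_i+y_j'$. By $\mathcal G$ and (12), the conditional variance of $y_i\cdot x$ given $w\cdot x$ is at least $1/128$. Therefore
$$|\mathbb E_x\,\sigma(w\cdot x)\psi_i(x)|\le Ce^{-\Omega^2/256}\le C/h.$$
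The variable $y_i\cdot x$ has a Gaussian density $p$ with variance in $[\frac14,1]$. Three integrations by parts give
$$\int_0^\infty s\,p(s)\cos(\omega s)\,ds=-p(0)\,\omega^{-2}+O(\omega^{-3}).$$
It follows that $a_i\int\phi_{ij}\psi_i\,d\gamma\ge c\,a_i^2\Omega^{-2}-C/h$ for all $i$ and $j$.

Now sum (15) along any permutation and use $\sum_ia_i^2\ge h/16$. We obtain
$$\int D_\pi(x,\tfrac12)\,\Gamma\,d\gamma\ge c\lambda\sqrt h\,\Omega^{-2}\ge c\sqrt d\,\Omega^{-3/2}.$$
By homogeneity and (15), the left side is at most $6\sup_{|x|=1}|D_\pi(x,\frac12)|$. This proves (ii). ∎

## C Proof of Theorem 3.4

Take $k=\lceil C_0L^{2/3}\varepsilon^{-4/3}\rceil$, where $C_0$ is a large absolute constant. All other constants in this appendix may depend on $L$ and $\varepsilon$, but not on $d$ or $h$. We may assume that $d$ exceeds such a constant: otherwise pad the inputs with zeros and the first layers with fresh Gaussian columns.

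### C.1 Kernels

We leave the first $L-1$ hidden layers unpermuted. Let $\Phi_t$ be their output in the interpolated network at $t=(x,\alpha)$. For last-layer units $z=(a,w)$ and $z'=(a',w')$, put
$$\psi_t=\sqrt2\,(\alpha a+\beta a')\,\sigma\big((\alpha w+\beta w')\cdot\Phi_t\big),\qquad\phi_t=\psi_t-\alpha\psi_{(x,1)}-\beta\psi_{(x,0)}.$$
Then $D_\pi(t)=h^{-1/2}\sum_i\phi_t(z_i,z'_{\pi(i)})$.

Let $\mathbb E_*$ denote expectation given the earlier layers. We have $\mathbb E_*\phi_t=0$, and
$$\psi_t^\circ=\psi_t-\mathbb E_*[\psi_t\mid z]-\mathbb E_*[\psi_t\mid z']$$
is doubly centered.

For standard Gaussians $g,g'$ with correlation $u$, the arc-cosine formula is
$$\kappa(u):=2\,\mathbb E\sigma(g)\sigma(g')=\frac{\sqrt{1-u^2}+(\pi-\arccos u)\,u}\pi=\sum_n\kappa_nu^n.$$
The $\kappa_n$ are nonnegative and sum to $1$. They are positive for $n=1$ and for all even $n$.

Write $(\alpha,\beta)=\varrho(\cos\varphi,\sin\varphi)$, and similarly for $t'=(x',\alpha')$. Put
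$$\xi_1=\cos\varphi\cos\varphi',\quad\xi_2=\sin\varphi\sin\varphi',\quad\xi=\xi_1+\xi_2,\qquad q_0=x\cdot x',\quad q_l=\kappa(\xi q_{l-1}).$$
For every fixed $p$, uniformly in $t$ and $t'$,
$$\big\|\Phi_t\cdot\Phi_{t'}-(\varrho\varrho')^{L-1}q_{L-1}\big\|_p\le C_ph^{-1/2}.$$
This follows by induction on the layer. Each $2\times2$ Gram matrix is an average of $h$ conditionally independent terms with bounded moments. Its conditional mean is a function of the previous Gram matrix. That function has linear growth and is Lipschitz near the limiting matrix, whose diagonal entries lie in $[2^{-L},1]$.

Applying the arc-cosine formula to the last layer gives, with errors of order $h^{-1/2}$ in every $L^p$,
$$\mathbb E_*[\psi_t\psi_{t'}]\approx(\varrho\varrho')^{L+1}\xi\,q_L,\tag{16}$$
$$\mathbb E_*[\phi_t\psi^\circ_{t'}]\approx K(t,t'):=(\varrho\varrho')^{L+1}\sum_n\kappa_n\,q_{L-1}^n\big(\xi^{n+1}-\xi_1^{n+1}-\xi_2^{n+1}\big).\tag{17}$$
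For (17), note that $\psi^\circ_{t'}$ is orthogonal to functions of $z$ alone or of $z'$ alone. Resampling $z'$ in one factor replaces $\xi$ by $\xi_1$ in the last layer, and resampling $z$ replaces it by $\xi_2$.

Expand $K=\sum_jB_j(\alpha,\alpha')(x\cdot x')^j$ and $\kappa^{\circ L}(u)=\sum_jb_ju^j$. Comparing coefficients gives $0\le B_j\le b_j$. The $B_j$ are continuous by Cauchy's formula, and they vanish when $\alpha\in\{0,1\}$.

**Lemma C.1.** *For each $j$, the functions $B_j(\cdot,\alpha')$ span a dense subspace of the continuous functions on $[0,1]$ that vanish at both endpoints.*

*Proof.* Let $\lambda$ be a finite signed measure on $(0,1)$ that annihilates these functions. Then $\iint B_j\,d\lambda\,d\lambda=0$. The kernel $B_j/(\varrho\varrho')^{L+1}$ is a power series in $\xi_1,\xi_2$ with nonnegative coefficients. Hence
$$\int\varrho^{L+1}\cos^u\!\varphi\,\sin^v\!\varphi\,d\lambda=0$$
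whenever $\xi_1^u\xi_2^v$ occurs in that series.

Since $L\ge2$, the series $q_{L-1}$ contains both a constant term and the monomial $\xi_1^{L-1}(x\cdot x')$. By (17), $B_j$ therefore contains $\xi_1^{(L-1)j+n}\xi_2$ for every even $n\ge\max(j,2)$. So, for some $u_0$, the measure $\varrho^{L+1}\cos^{u_0}\!\varphi\,\sin\varphi\,d\lambda$ annihilates all polynomials in $\cos^2\varphi$. By Weierstrass's theorem, $\lambda=0$. The Hahn–Banach theorem gives the claim. ∎

**Lemma C.2.** *We have $\sum_{j>k}b_j\le2Lk^{-3/2}$.*

*Proof.* On $[0,1]$ we have $\kappa(u)\ge u$ and $1\ge\kappa'(u)\ge1-\sqrt{1-u}$. The chain rule gives $\sum_jjb_j=1$ and $(\kappa^{\circ L})'(1-1/k)\ge1-L/\sqrt k$. Hence
$$\sum_jjb_j\big(1-(1-1/k)^{j-1}\big)\le L/\sqrt k.$$
For $j>k$, the coefficient of $b_j$ on the left is at least $k/2$. ∎

### C.2 Approximating the error by the kernel

Let $\Pi_\ell$ be the projection onto spherical harmonics of degree $\ell$. With respect to the uniform probability measure, its kernel is $N_\ell Q_\ell(x\cdot x')$, where $N_\ell\le d^\ell$ and $|Q_\ell|\le Q_\ell(1)=1$. The monomial $u^j$ is a convex combination of $Q_0,\dots,Q_j$, and the weight of $Q_j$ tends to $1$ as $d\to\infty$. Since $B_j\le b_j$, it follows that
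$$K=\sum_\ell B^{(d)}_\ell(\alpha,\alpha')\,Q_\ell(x\cdot x'),\qquad B_\ell^{(d)}\to B_\ell\ \text{ uniformly as }d\to\infty.$$

Let $\mathcal F$ be the centered Gaussian field whose covariance is the right side of (16). Put
$$\mathcal D(x,\alpha)=\mathcal F(x,\alpha)-\alpha\mathcal F(x,1)-\beta\mathcal F(x,0).$$
The process $\mathcal D(x,\cdot)$ is mean-square continuous and vanishes at $0$ and $1$. Its law depends on neither $x$ nor $d$. So there is a grid, independent of $d$, whose interior nodes $\alpha_i$ and piecewise linear hat functions $\chi_i$ satisfy
$$\Big\|\mathcal D(x,\alpha)-\sum_i\chi_i(\alpha)\mathcal D(x,\alpha_i)\Big\|_2\le\varepsilon/6.\tag{18}$$
For fixed $\alpha$, the covariance of $\mathcal F$ is $\varrho^{2L+2}\kappa^{\circ L}(x\cdot x')$. Rotation invariance and Lemma C.2 give $\|\Pi_\ell\mathcal D(x,\alpha)\|_2\le2$ and
$$\Big\|\mathcal D(x,\alpha)-\sum_{\ell\le k}\Pi_\ell\mathcal D(x,\alpha)\Big\|_2\le2\sqrt{2L}\,k^{-3/4}\le\varepsilon/6.\tag{19}$$

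By Lemma C.1, there are finitely supported signed measures $\lambda_{\ell i}$, independent of $d$, such that for all large $d$ the functions $\chi_{\ell i}=\int B_\ell^{(d)}(\cdot,\alpha')\,d\lambda_{\ell i}(\alpha')$ satisfy
$$\sum_{\ell\le k}\sum_i\|\chi_{\ell i}-\chi_i\|_\infty\le\varepsilon/12.\tag{20}$$
For a field $F$, define the signed measure
$$d\nu_F(x',\alpha')=\sum_{\ell\le k}\sum_iN_\ell\,\Pi_\ell F(x',\alpha_i)\,dx'\,d\lambda_{\ell i}(\alpha').$$
Orthogonality of the harmonics gives
$$\mathcal AF(t):=\int K(t,t')\,d\nu_F(t')=\sum_{\ell\le k}\sum_i\chi_{\ell i}(\alpha)\,\Pi_\ell F(x,\alpha_i).$$
By (18), (19) and (20), $\|\mathcal D(t)-\mathcal A\mathcal D(t)\|_2\le\varepsilon/2$ for every $t$.

### C.3 The rule

Reserve $r=\lceil h^{3/4}\rceil$ blocks in the last hidden layer, and pair all other units by index. Let $D_0$ be the contribution of those other pairs to $D_\pi$. Given the earlier layers, it is a normalized sum of independent centered terms, so each of its fixed moments is bounded.

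By (16), the covariance of $D_0$ differs from that of $\mathcal D$ by at most $Ch^{-1/4}$. The functional $F\mapsto(F-\mathcal AF)(t)$ is integration against a deterministic measure of total variation at most $Cd^k$. Hence
$$\|D_0(t)-\mathcal AD_0(t)\|_2^2\le\varepsilon^2/4+Cd^{2k}h^{-1/4}.\tag{21}$$

Condition on the earlier layers and on the pairs already formed. Match the blocks by independent swaps with the doubly centered bias
$$H=-\frac{\sqrt h}{2r}\int\psi_{t'}^\circ\,d\nu_{D_0}(t').$$
For fixed $p$ we have $\|N_\ell\Pi_\ell D_0(x',\alpha_i)\|_p\le C_pd^{2k}$. The inequalities of Minkowski and Hölder then give $\|H\|_8\le Cd^{2k}\sqrt h/r$.

By Lemma 4.1, the blocks contribute $-\mathcal AD_0(t)$ to $D_\pi(t)$, up to three errors with the following $L^2$ bounds.

- Replacing $\mathbb E_*[\phi_t\psi^\circ_{t'}]$ by $K(t,t')$ costs $Cd^{2k}h^{-1/2}$, by (17).
- Clipping costs $C(r/\sqrt h)\,\|H\|_8^2\,\|\phi_t\|_4\le Cd^{4k}h^{-1/4}$.
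- The fluctuation of the $r$ blocks about their conditional means costs $C\sqrt{r/h}\le Ch^{-1/8}$.

Together with (21), these give $\|D_\pi(t)\|_2\le\varepsilon$ for every $t$ once $h\ge C_{L,\varepsilon}\,d^{16k}$. ∎
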